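# Finding Zeros of Accretive Operators in Banach Spaces by Hybrid Proximal Point Methods with Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert space, hybrid proximal point methods converge when every step has a fixed relative error. We study whether this remains true for $m$-accretive operators with a zero in a Banach space, keeping the proximal parameter constant. We introduce an anchored iteration with dyadic memory. If the space is uniformly smooth of power type, as $L_p$ is for $1<p<\infty$, the iteration accepts a small fixed relative error, converges strongly, and has residual $O(1/n)$. In an arbitrary Banach space, a tolerance $c/\log n$ with $c$ small gives a polynomial residual rate. For methods that only form linear combinations of computed vectors, this order of tolerance is optimal, and no fixed tolerance guarantees convergence in $\ell_\infty$. As an application, consider self-maps of convex sets of diameter one that are nonexpansive up to a small additive constant $\varepsilon$. Their largest possible minimal displacement, over all Banach spaces, has exact order $\varepsilon\log(1/\varepsilon)$.

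## 1. Introduction

Throughout, $X$ is a real Banach space and $T:X\to2^X$ is an accretive operator. We want to solve

$$0\in Tx.\tag{1.1}$$

In a Hilbert space, accretive means monotone. The proximal point method iterates the resolvents $J_\lambda=(I+\lambda T)^{-1}$. In practice, a step from $x_n$ yields only a pair $(\bar x_n,v_n)$ with

$$x_n+e_n=\bar x_n+\lambda_nv_n,\qquad v_n\in T\bar x_n.\tag{1.2}$$

Rockafellar [1] proved weak convergence in Hilbert space for summable errors $e_n$, and Güler [2] showed that strong convergence can fail. Hybrid methods, which go back to Solodov and Svaiter [3], replace summability by the computable test

$$\|e_n\|\le\eta_n\|x_n-\bar x_n\|\tag{1.3}$$

and continue from the corrected point $y_n=\bar x_n-e_n$. Building on Cho, Kang, and Zhou [4], Ceng, Liou, and Naraghirad [5] obtained results that include the following.

**Theorem CLN.** *Let $T$ be a maximal monotone operator on a Hilbert space, with a zero. Assume (1.2) and (1.3) with $\sup_n\eta_n<1$, and let $\alpha_n\in[0,1]$.*

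(a) *If $\liminf\lambda_n>0$ and $\limsup\alpha_n<1$, then $x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n$ converges weakly to a zero.*

(b) *If $\lambda_n\to\infty$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$, then $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$ converges strongly to $\lim_{t\to\infty}J_tu$ exactly when $e_n\to0$.*

Thus the relative accuracy of the subproblems never has to increase. The reason is the Hilbert space inequality

$$\|y_n-z\|^2\le\|x_n-z\|^2-(1-\eta_n^2)\|x_n-\bar x_n\|^2,\qquad z\in T^{-1}(0).$$

Relative errors have also been combined with anchored acceleration for monotone operators [6]. Bregman distances extend them to monotone operators from $X$ to $X^*$ [7].

These arguments do not cover accretive operators, the class associated with nonexpansive maps and contraction semigroups on $X$. For that class, the convergence theorems known to us impose summability or a prescribed decay on the errors [8–10]. With exact evaluations, Halpern's iteration [11] has residual $O(1/n)$ in every normed space [12, 13], and this order is optimal already in Hilbert space [14]. With errors of size $\delta$, the usual estimates give a residual of order $\sqrt\delta$; compare [15, 16].

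In this paper we ask whether a fixed tolerance in (1.3) is possible for accretive operators. We keep $\lambda_n$ constant and absorb it into $T$, so that

$$\lambda_n=1,\qquad y_n=\bar x_n-e_n=x_n-v_n.$$

A pair satisfying (1.2) and (1.3) is called an *$\eta_n$-step* at $x_n$. Given $u\in X$, an exponent $\gamma\in[1/2,1]$, and weights $\beta_k\ge0$, put

$$s_n=\frac4{n+4},\qquad\alpha_n=s_n^\gamma,\qquad w_{n,k}=\beta_k(2^{-k}-s_n)_+,$$

and consider the iteration

$$\begin{gathered}x_0=u,\\ \hat y_n=y_n-\sum_{k\ge0}w_{n,k}\,(y_n-y_{n-2^k}),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\hat y_n,\qquad n\ge0.\end{gathered}\tag{1.4}$$

Only terms with $2^k\le n$ have nonzero weight. For $m$-accretive operators with a zero, we prove three results.

1. Under a smoothness condition that holds in $L_p$ for $1<p<\infty$, (1.4) accepts a small fixed tolerance. It converges strongly to $\lim_{t\to\infty}J_tu$, and $\|v_n\|=O(1/n)$ (Theorem 3.1).
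2. In every Banach space and for every $\gamma\in[1/2,1)$, a tolerance $c_\gamma/\log n$ gives $\|v_n\|=O(n^{-\gamma}\log n)$ (Theorem 3.2).
3. In $\ell_\infty$, no method confined to the linear span of its data converges for all such operators under a fixed tolerance $\eta>0$. As $\eta\to0$, the best relative residual that these methods can guarantee over all Banach spaces is $\exp(-\Theta(1/\eta))$ (Theorem 3.4 and Corollary 3.5).

Section 4 applies these results to Lipschitz pseudocontractions and to almost nonexpansive maps.

The estimation of Mann-type iterations by couplings, and the use of $\ell_\infty$ for their lower bounds, come from [13, 17]. The cancellation in Lemma 2.4 is a form of Mineka's coupling [18]. Regularization at several scales was used against stochastic noise in Euclidean space in [19].

## 2. Preliminaries

The operator $T$ is *accretive* if $\|a-a'\|\le\|a-a'+t(v-v')\|$ whenever $v\in Ta$, $v'\in Ta'$, and $t>0$. By Kato's lemma [20], this holds exactly when every two such pairs admit $f\in X^*$ with

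$$\|f\|\le1,\qquad f(a-a')=\|a-a'\|,\qquad f(v-v')\ge0.\tag{2.1}$$

It is *$m$-accretive* if, in addition, $I+tT$ is onto for every $t>0$.

The modulus of smoothness of $X$ is

$$\rho(t)=\sup\left\{\tfrac12(\|a+b\|+\|a-b\|)-1:\ \|a\|=1,\ \|b\|\le t\right\}.$$

The function $\omega(t)=\rho(t)/t$ is nondecreasing and at most $1$. The space is *uniformly smooth* if $\omega(t)\to0$ as $t\to0$. In $L_p$ one has [21]

$$\omega(t)\le t^{p-1}\quad(1<p\le2),\qquad\omega(t)\le pt\quad(2\le p<\infty).\tag{2.2}$$

The first two lemmas are known.

**Lemma 2.1** (see [22, 23]). *Let $X$ be uniformly smooth. The normalized duality map $j$ is single valued and uniformly continuous on bounded sets, and*

$$\|a+b\|^2\le\|a\|^2+2\langle b,j(a+b)\rangle.$$

*If $T$ is $m$-accretive and has a zero, then for every $u$, $J_tu$ converges strongly to a zero of $T$ as $t\to\infty$.*

**Lemma 2.2** (see [24]). *Every separable Banach space is linearly isometric to a closed subspace of $\ell_\infty$. A Lipschitz map from a subset of $\ell_\infty$ into $\ell_\infty$ extends to all of $\ell_\infty$ with the same constant.*

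The next lemma shows what the correction achieves in a smooth space: errors have little effect on pairs of points that are far apart.

**Lemma 2.3.** *Let $T$ be accretive. Suppose that $x+e=\bar x+v$ and $x'+e'=\bar x'+v'$, where $v\in T\bar x$ and $v'\in T\bar x'$. Put $y=x-v$ and $y'=x'-v'$. Then*

$$\|y-y'\|\le\|x-x'\|+2\|e\|+2\|e'\|.\tag{2.3}$$

*If $\|e\|+\|e'\|\le\tau$ and $\|y-y'\|\ge r\ge2\tau>0$, then*

$$\|y-y'\|\le\|x-x'\|+2\tau\,\omega(2\tau/r).\tag{2.4}$$

*Proof.* Put $a=\bar x-\bar x'$ and $b=e-e'$. Then $y-y'=a-b$ and $x-x'=a-b+v-v'$. A functional as in (2.1) gives

$$\|x-x'\|\ge\|a\|-f(b),\qquad\|a+b\|\ge\|a\|+f(b).$$

Consequently,

$$\|y-y'\|-\|x-x'\|\le\|a-b\|+\|a+b\|-2\|a\|.$$

The right side is at most $2\|b\|$, which proves (2.3). Under the additional assumptions, $\|a\|\ge r/2$, and the right side is at most $2\|a\|\rho(\tau/\|a\|)\le2\tau\omega(2\tau/r)$. □

A zero $z$ of $T$ may be used as the second point, with $x'=\bar x'=y'=z$ and $v'=e'=0$.

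We use (1.4) with two choices of parameters. The auxiliary numbers $\phi_k$ enter only the proofs.

**(P1)** Let $\theta_k\ge0$ satisfy $1\le\Theta:=\sum_{k\ge0}\theta_k<\infty$. Take

$$\gamma=1,\qquad\beta_k=\frac{\theta_k}{2\Theta},\qquad\phi_k=2^k\Big(1+\frac1\Theta\sum_{l\ge k}\theta_l\Big).$$

**(P2)** Let $1/2\le\gamma<1$ and $\kappa=1-2^{\gamma-1}$, so that $\kappa<0.3$. Take

$$\beta_k=\frac\kappa2\,2^{(1-\gamma)k},\qquad\phi_k=2^{\gamma k}.$$

Define

$$\Gamma_n=\sum_{k:\,2^ks_n<1}\beta_k,\qquad\Lambda_n=\sum_{k:\,2^ks_n<1}\beta_k2^{-k}\phi_k,\qquad g_k=\beta_k2^{-k}(2\phi_k-\phi_{k+1}).$$

The sequence $\{\Lambda_n\}$ is nondecreasing, and direct computation gives

$$\begin{aligned}&\text{(P1):}&&g_k=\theta_k^2/\Theta^2,&&\Lambda_n\le1,\\&\text{(P2):}&&g_k=\kappa^2,&&\Lambda_n\le\tfrac\kappa2\log_2(n+2).\end{aligned}\tag{2.5}$$

In both cases,

$$\sum_kw_{n,k}\le\tfrac12,\qquad\Gamma_ns_n\le\tfrac12\alpha_n,\qquad\phi_k\ge2^{\gamma k},\qquad\phi_0\le2.\tag{2.6}$$

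For (P2), the first two bounds follow by summing geometric series and using $\kappa\le1-2^{-\gamma}$.

Thus $\hat y_n=\sum_i\pi_{n,i}y_{n-i}$ is a convex combination, with $\pi_{n,2^k}=w_{n,k}$, $\pi_{n,0}\ge1/2$, and $\sum_ii\pi_{n,i}\le\Gamma_n$. For $0\le i\le\min\{n,1/s_n\}$,

$$\frac{\alpha_{n-i}}{\alpha_n}\le\frac{s_{n-i}}{s_n}=\frac1{1-is_n/4}\le1+\frac{is_n}3.\tag{2.7}$$

We also have $\alpha_n\le\frac54\alpha_{n+1}$ and $\alpha_{n+1}\ge\alpha_n(1-\alpha_n/4)$. Hence

$$\sum_i\pi_{n,i}(\alpha_{n-i}-\alpha_n)\le\frac{\alpha_n^2}6,\qquad(1-\alpha_n)\Big(\alpha_n+\frac{\alpha_n^2}6\Big)\le\alpha_{n+1}-\frac{\alpha_n^2}2.\tag{2.8}$$

The following lemma concerns only the averaging in (1.4). The negative term in (a) will absorb the errors.

**Lemma 2.4.** *Assume (P1) or (P2), and let $D>0$. Let $u,y_0,\dots,y_n$ be any vectors forming a set of diameter at most $4D$, and suppose that*

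$$\|y_m-y_{m-2^k}\|\le10D\phi_k\alpha_m\qquad(2^k\le m\le n).\tag{2.9}$$

*Define $x_0,\dots,x_{n+1}$ by (1.4), and let $h=2^k$.*

(a) *If $hs_n\le1/2$, then $\|x_{n+1}-x_{n+1-h}\|\le10D\phi_k\alpha_{n+1}-Dg_k\alpha_n$.*

(b) *If $hs_n>1/2$, then $4D\le10D\phi_k\alpha_{n+1}$.*

(c) *$\|x_{n+1}-y_n\|+\|x_{n+1}-x_n\|\le(24+10\Lambda_n)D\alpha_n$.*

*Proof.* (a) Here $n\ge4$ and $h\le(n+4)/8$, so all indices that occur with nonzero weight below are nonnegative. Write $\hat y_n-\hat y_{n-h}=U+W$, where

$$U=\sum_i\pi_{n,i}(y_{n-i}-y_{n-h-i}),\qquad W=\sum_l(w_{n,l}-w_{n-h,l})(y_{n-h-2^l}-y_{n-h}).$$

By (2.6) and (2.7),

$$\|W\|\le4D\,\Gamma_n(s_{n-h}-s_n)\le\tfrac23D\alpha_nhs_n.$$

Put $w=w_{n,k}$, so that $\frac12\beta_k2^{-k}\le w\le\pi_{n,0}$. In $U$, take weight $w$ from each of the terms $i=0$ and $i=h$. These two pieces telescope to $w(y_n-y_{n-2h})$, and the remaining weights sum to $1-2w$. By (2.8) and (2.9),

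$$\begin{aligned}\|U\|&\le10D\Big[w\phi_{k+1}\alpha_n+\phi_k\Big((1-2w)\alpha_n+\frac{\alpha_n^2}6\Big)\Big]\\&\le10D\phi_k\Big(\alpha_n+\frac{\alpha_n^2}6\Big)-5Dg_k\alpha_n.\end{aligned}$$

Now

$$x_{n+1}-x_{n+1-h}=(1-\alpha_n)(U+W)+(\alpha_n-\alpha_{n-h})(u-\hat y_{n-h}).$$

The last term has norm at most $\frac43D\alpha_nhs_n$. Since $hs_n\le(hs_n)^\gamma\le\phi_k\alpha_n$, this term and $W$ together contribute at most $2D\phi_k\alpha_n^2$. Therefore (2.8) yields

$$\|x_{n+1}-x_{n+1-h}\|\le10D\phi_k\alpha_{n+1}-3D\phi_k\alpha_n^2-5(1-\alpha_n)Dg_k\alpha_n.$$

As $\alpha_n\le2^{-1/2}<4/5$, (a) follows.

(b) We have $hs_{n+1}>2/5$, and so $\phi_k\alpha_{n+1}\ge(hs_{n+1})^\gamma\ge2/5$.

(c) From (1.4) and (2.9), $\|x_{n+1}-y_n\|\le(4+10\Lambda_n)D\alpha_n$. Both $x_n$ and $x_{n+1}$ lie in the convex hull of $u,y_0,\dots,y_n$. Applying (a) or (b) with $k=0$ therefore gives $\|x_{n+1}-x_n\|\le20D\alpha_n$. □

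Our lower bounds rest on the next construction. Its building block is a variant of the classical fixed point free shift of $c_0$; see [23]. The norm is chosen so that the displacements of the blocks add up, while their failures of nonexpansiveness do not.

**Lemma 2.5.** *Let $K\ge0$ be an integer and $\mu=2^{-K-1}$. There are a separable Banach space $V_K$ and a continuous map $G_K:V_K\to V_K$ such that, for all $x,x'\in V_K$,*

$$\|G_Kx-G_Kx'\|\le(1-\mu)\|x-x'\|+2,\qquad\|x-G_Kx\|\ge\frac K4,\qquad\|G_K0\|\le K.\tag{2.10}$$

*Proof.* Define $P:c_0\to c_0$ by

$$P\xi=\big(1,\min\{1,2|\xi_1|\},\min\{1,2|\xi_2|\},\dots\big).$$

Then $\|P\xi-P\xi'\|\le\min\{2\|\xi-\xi'\|,1\}$. Also $\|\xi-P\xi\|\ge1/2$, because otherwise induction would give $\xi_i>1/2$ for every $i$.

Start with $V_0=\{0\}$ and $G_0=0$. For $K\ge1$, put $H\xi=(1-\mu)\xi+P(\mu\xi)$, and define

$$V_K=c_0\times V_{K-1},\qquad G_K(\xi,x)=(H\xi,G_{K-1}x),$$

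$$\|(\xi,x)\|=\nu(\|\xi\|,\|x\|),\qquad\nu(a,b)=\max\Big\{a+\frac b2,\ \frac a2+b\Big\}.$$

We have $\|\xi-H\xi\|=\|\mu\xi-P(\mu\xi)\|\ge1/2$ and $\|H0\|=1$. Since $a/2+b\le\nu(a,b)\le a+b$, the last two assertions of (2.10) follow by induction.

For the first, take two points of $V_K$. Let $a,b$ be the distances between their components, and $a',b'$ the corresponding distances between their images. Then

$$a'\le(1-\mu)a+1,\qquad a'\le(1+\mu)a,\qquad b'\le(1-2\mu)b+2.$$

The first and third inequalities give $a'+b'/2\le(1-\mu)\nu(a,b)+2$. The second and third give

$$\frac{a'}2+b'\le(1-\mu)\Big(\frac a2+b\Big)+\mu(a-b)+2\le(1-\mu)\nu(a,b)+2.$$

The last step uses $\nu(a,b)=a/2+b+(a-b)_+/2$ and $\mu\le(1-\mu)/2$. □

## 3. Main Results

In the first two theorems, $D=\operatorname{dist}(u,T^{-1}(0))$. The iteration does not use this number.

**Theorem 3.1.** *Suppose that $\omega(2^{-k})\le\theta_k^2$ for all $k\ge0$, where $\theta_k\ge0$ and $1\le\Theta=\sum_k\theta_k<\infty$. Let $T$ be accretive with a zero. Let $\{x_n\}$ be generated by (1.4) with (P1), using arbitrary $\eta$-steps with*

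$$\eta\le\frac1{450\,\Theta^2}.$$

*Then*

$$\|v_n\|\le\frac{180D}{n+4},\qquad n\ge0.\tag{3.1}$$

*If $T$ is $m$-accretive, then $\{x_n\}$ and $\{\bar x_n\}$ converge strongly to the zero $\lim_{t\to\infty}J_tu$.*

**Theorem 3.2.** *Let $X$ be any Banach space and let $T$ be accretive with a zero. Let $\{x_n\}$ be generated by (1.4) with (P2), using arbitrary $\eta_n$-steps with*

$$\eta_n\le\frac{\kappa^2}{340\log_2(n+2)}.$$

*Then*

$$\|v_n\|\le34D\Big(\frac4{n+4}\Big)^\gamma\log_2(n+2),\qquad n\ge0.\tag{3.2}$$

*If $X$ is uniformly smooth and $T$ is $m$-accretive, then $\{x_n\}$ and $\{\bar x_n\}$ converge strongly to $\lim_{t\to\infty}J_tu$.*

*Proof of Theorems 3.1 and 3.2.* For the first theorem, put $\eta_n=\eta$ and $\sigma=1/(5\Theta^2)$. For the second, put $\sigma=\kappa^2/5$. Let $B_n=32+13\Lambda_n$. By (2.5), $B_n\le45$ in the first case and $B_n\le34\log_2(n+2)$ in the second. In both cases,

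$$\sigma\le\tfrac15,\qquad2\eta_nB_n\le\sigma,\qquad5\sigma\,\omega(1/\phi_k)\le g_k.\tag{3.3}$$

Since $x_n-\bar x_n=v_n-e_n$, the test (1.3) implies

$$\|e_n\|\le2\eta_n\|v_n\|\le\frac\sigma{B_n}\|v_n\|\le\frac{\|v_n\|}{160}.\tag{3.4}$$

Fix a zero $z$. During the proof, let $D$ denote any number greater than $\|u-z\|$. Taking the infimum at the end gives the stated bounds.

*Step 1 (the residual bounds).* We prove by induction on $n$ that (2.9) holds and that

$$\|v_n\|\le B_nD\alpha_n,\qquad\|e_n\|\le\sigma D\alpha_n,\qquad\|y_n-z\|\le2D.\tag{3.5}$$

By (2.3), $\|y_0-z\|\le D+2\|e_0\|$, and so $\|v_0\|\le2D+2\|e_0\|$. Together with (3.4), this gives (3.5) for $n=0$. Condition (2.9) is then empty.

Assume the claims up to index $n$, so that Lemma 2.4 applies. By (2.3), Lemma 2.4(c), and (3.4),

$$\begin{aligned}\|v_{n+1}\|&\le\|x_{n+1}-y_n\|+\|y_n-y_{n+1}\|\\&\le\|x_{n+1}-y_n\|+\|x_{n+1}-x_n\|+2\|e_n\|+2\|e_{n+1}\|\\&\le(25+10\Lambda_n)D\alpha_n+\tfrac1{80}\|v_{n+1}\|.\end{aligned}$$

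Hence

$$\|v_{n+1}\|\le\tfrac{100}{79}(25+10\Lambda_n)D\alpha_{n+1}\le B_{n+1}D\alpha_{n+1},$$

and (3.4) gives $\|e_{n+1}\|\le\sigma D\alpha_{n+1}$. Furthermore,

$$\|y_{n+1}-z\|\le\|x_{n+1}-z\|+2\|e_{n+1}\|\le2D-\alpha_nD+2\sigma D\alpha_{n+1}\le2D.$$

It remains to show, for $h=2^k\le n+1$, that

$$\|y_{n+1}-y_{n+1-h}\|\le r:=10D\phi_k\alpha_{n+1}.\tag{3.6}$$

If $hs_n>1/2$, this follows from Lemma 2.4(b). Suppose that $hs_n\le1/2$ and that (3.6) fails. By (2.7), $\alpha_{n+1-h}\le\frac76\alpha_n$. Thus

$$\|e_{n+1}\|+\|e_{n+1-h}\|\le\tau:=\tfrac52\sigma D\alpha_n,\qquad\frac{2\tau}r\le\frac1{\phi_k}\le1.$$

Now (2.4), Lemma 2.4(a), and (3.3) give

$$\|y_{n+1}-y_{n+1-h}\|\le r-Dg_k\alpha_n+5\sigma D\alpha_n\,\omega(1/\phi_k)\le r,$$

a contradiction. This closes the induction and proves (3.1) and (3.2).

For the remaining steps, $T$ is $m$-accretive and $X$ is uniformly smooth; in Theorem 3.1 the latter is automatic. Let $p=\lim_{t\to\infty}J_tu$, which exists by Lemma 2.1. By Step 1, the sequences $\{x_n\}$, $\{\bar x_n\}$, and $\{y_n\}$ are bounded, and their mutual differences tend to zero.

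*Step 2 ($\limsup_n\langle u-p,j(x_n-p)\rangle\le0$).* Put $z_t=J_tu$. Since $(u-z_t)/t\in Tz_t$, accretivity gives

$$\langle u-z_t,j(\bar x_n-z_t)\rangle\le t\|v_n\|\,\|\bar x_n-z_t\|.$$

For fixed $t$, the right side tends to zero as $n\to\infty$. Letting $t\to\infty$ afterwards and using the uniform continuity of $j$ proves the claim.

*Step 3 ($x_n\to p$).* Put $d_n=\|y_n-p\|^2$ and $M=\sup_n\|y_n-p\|$. Fix $r>0$ and let $\tau_n=\sigma D\alpha_n$. For large $n$, apply (2.3) when $\|y_n-p\|<r$, and (2.4) otherwise. Using $a^2-b^2\le2a(a-b)_+$ for $a,b\ge0$, we obtain

$$d_n-\|x_n-p\|^2\le4\tau_n\max\{r,\ M\omega(2\tau_n/r)\}.$$

Since $r$ is arbitrary, $d_n\le\|x_n-p\|^2+o(\alpha_n)$. By Lemma 2.1,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|\hat y_n-p\|^2+2\alpha_n\langle u-p,j(x_{n+1}-p)\rangle.$$

Given $\varepsilon>0$, Step 2 and convexity therefore provide $n_1$ such that

$$d_{n+1}\le(1-\alpha_n)\sum_i\pi_{n,i}d_{n-i}+\varepsilon\alpha_n,\qquad n\ge n_1.$$

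Choose $A\ge0$ with $d_m\le\varepsilon+A\alpha_m$ for $m\le n_1$. By (2.8), $(1-\alpha_n)\sum_i\pi_{n,i}\alpha_{n-i}\le\alpha_{n+1}$, so this bound extends by induction to every $m$. Hence $\limsup d_n\le\varepsilon$, and the conclusion follows. □

*Remark 3.3.* Theorem 3.1 applies whenever $\rho(t)=O(t^q)$ for some $q>1$. By (2.2), admissible tolerances in $L_p$ are

$$\eta=\frac{(p-1)^2}{7200}\quad(1<p\le2),\qquad\eta=\frac1{450(5+\log_2p)^2}\quad(2\le p<\infty).$$

They correspond to $\theta_k=2^{-k(p-1)/2}$ and $\theta_k=\min\{1,(p2^{-k})^{1/2}\}$, respectively. We do not obtain the full Hilbert space range $\eta<1$.

Up to index $N\ge1$, Step 1 uses the smoothness hypothesis only for $2^k\le N$. We may take $\theta_k=1$ for these $k$ and $\theta_k=0$ otherwise. Thus, in every Banach space, (3.1) holds for $n\le N$ provided that $\eta\le1/(450(1+\log_2N)^2)$.

We next show that a fixed tolerance is impossible in general. Call a method *linear* if every point that it queries or outputs lies in the closed linear span of $u$ and the vectors already received. The coefficients may depend on the data in any way and may be random. This class contains (1.4) and all Mann, Halpern, and inertial schemes, with arbitrary memory.

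**Theorem 3.4.** *For every $\eta\in(0,1)$, there are a strict contraction $S$ of $\ell_\infty$, with fixed point $z\ne0$, and a closed subspace $E\subset\ell_\infty$ such that the $m$-accretive operator $T=I-S$ has the following properties.*

(a) *At every $x\in E$ there is an $\eta$-step $(\bar x,v)$ with $\bar x,v\in E$.*

(b) *$\|Tx\|\ge2^{-101/\eta}\|z\|$ for every $x\in E$.*

*Consequently, a linear method that starts at $0$ and receives these steps never reduces the residual below the bound in (b). It does not converge to $z$, even weakly.*

*Proof.* *Step 1 (the contraction).* Let $K\ge1$, and take $G=G_K$ and $\mu=2^{-K-1}$ from Lemma 2.5. Give $E=V_K\times c_0$ the sum norm, and regard it as a closed subspace of $\ell_\infty$ by Lemma 2.2. Put $\tilde G(a,\xi)=(Ga,0)$.

Choose a dense sequence $p_i=(a_i,\xi_i)$ in $E$ with each $\xi_i$ finitely supported. Choose $n_1<n_2<\cdots$ so that $n_i$ lies beyond the supports of $\xi_1,\dots,\xi_i$. Writing $\mathbf 1_n$ for the $n$th unit vector, set

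$$b_i=(a_i,\ \xi_i+3\cdot\mathbf 1_{n_i}),\qquad Sb_i=\tilde Gp_i.$$

For $i<l$, coordinate $n_l$ shows that $\|b_i-b_l\|\ge\|a_i-a_l\|+3$. Since $3(1-\mu)\ge2$, (2.10) gives

$$\|Sb_i-Sb_l\|\le(1-\mu)\|b_i-b_l\|.$$

By Lemma 2.2, $S$ extends to a $(1-\mu)$-contraction of $\ell_\infty$. Then $T=I-S$ is $m$-accretive and has a unique zero $z$.

For $x\in E$, we have $\|Sx-\tilde Gx\|\le\|x-b_i\|+\|\tilde Gp_i-\tilde Gx\|$. Taking $p_i$ arbitrarily close to $x$, and then using (2.10), gives

$$\|Sx-\tilde Gx\|\le3,\qquad\|Tx\|\ge\frac K4-3\qquad(x\in E).\tag{3.7}$$

In particular,

$$\|S0\|\le K+3,\qquad\|z\|\le\|S0\|/\mu\le(K+3)2^{K+1}.\tag{3.8}$$

*Step 2 (the inexact steps).* Fix $x\in E$ and define $\Phi p=(x+\tilde Gp)/2$ on $E$. Then

$$\|\Phi p-\Phi p'\|\le\tfrac12\|p-p'\|+1.$$

Along any orbit of $\Phi$, the upper limit of $\|p-\Phi p\|$ is therefore at most $2$. By continuity and density, some $p_i$ satisfies $\|p_i-\Phi p_i\|\le3$.

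Take $\bar x=b_i$ and $v=Tb_i=b_i-\tilde Gp_i$. Both belong to $E$, and

$$\|e\|=\|2b_i-\tilde Gp_i-x\|\le2\|b_i-p_i\|+2\|p_i-\Phi p_i\|\le12.$$

On the other hand, $\|v\|\ge\|a_i-Ga_i\|\ge K/4$. Hence $\|x-\bar x\|\ge K/4-12$.

*Step 3 (the choice of $K$).* Let $K=\lceil96/\eta\rceil$. Then $K/4-12\ge12/\eta$, which proves (a). By (3.7) and (3.8), for $x\in E$,

$$\|Tx\|\ge\frac{K+3}8\ge2^{-K-4}\|z\|\ge2^{-101/\eta}\|z\|.$$

This proves (b) and shows that $z\notin E$. A linear method that receives the steps in (a) stays in $E$, which is weakly closed. □

**Corollary 3.5.** *Consider linear methods for $m$-accretive operators with a zero, with guarantees valid in all Banach spaces and for all admissible steps.*

(a) *Let $R(\eta)$ be the infimum of the numbers $R$ for which some such method, using $\eta$-steps, always finds a residual at most $R\operatorname{dist}(u,T^{-1}(0))$. For $0<\eta\le1/4000$,*

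$$2^{-101/\eta}\le R(\eta)\le\eta^{-1}2^{-1/(8000\eta)}.$$

(b) *Let $\{\eta_n\}\subset(0,1)$ be nonincreasing. If some such method guarantees a residual at most $Cn^{-a}\operatorname{dist}(u,T^{-1}(0))$ at every step $n\ge1$, where $C,a>0$, then $\eta_n=O(1/\log n)$.*

*Proof.* For (a), combine Theorem 3.4 with Theorem 3.2, taking $\gamma=1/2$ and stopping when $n+2=\lfloor2^{1/(4000\eta)}\rfloor$. For (b), an $\eta_n$-step is admissible at every index up to $n$. Theorem 3.4 therefore gives $Cn^{-a}\ge2^{-101/\eta_n}$. □

## 4. Applications

We first consider *pseudocontractions*, that is, maps $S$ for which $I-S$ is accretive. The explicit iteration of [25] for Lipschitz pseudocontractions has polynomial residual bounds [26]. Computing each resolvent by an inner loop gives the rate $1/n$ up to a logarithm. The following single-loop method removes that logarithm, as the anchored extragradient method does in Hilbert space [27].

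**Theorem 4.1.** *Let $X$ and $\Theta$ be as in Theorem 3.1. Let $S:X\to X$ be a pseudocontraction with a fixed point, and suppose that $I-S$ is $L$-Lipschitz with $L>0$. Put $\lambda=1/(450\Theta^2L)$, and run (1.4) with (P1) and*

$$\bar x_n=x_n-\lambda(x_n-Sx_n),\qquad y_n=x_n-\lambda(\bar x_n-S\bar x_n).$$

*Then $\{\bar x_n\}$ converges strongly to a fixed point of $S$, and*

$$\|\bar x_n-S\bar x_n\|\le\frac{180\operatorname{dist}(u,\operatorname{Fix}S)}{\lambda(n+4)}.$$

*Proof.* The operator $T=\lambda(I-S)$ is continuous, accretive, and everywhere defined, so it is $m$-accretive [28]. With $v_n=T\bar x_n$, we have $e_n=T\bar x_n-Tx_n$, and hence $\|e_n\|\le\lambda L\|x_n-\bar x_n\|$. Apply Theorem 3.1. □

Next, call a map $G$ *$\varepsilon$-nonexpansive* if

$$\|Gx-Gx'\|\le\|x-x'\|+\varepsilon\quad\text{for all }x,x'.$$

A nonexpansive self-map of a bounded convex set has minimal displacement $\inf_x\|x-Gx\|=0$. For an $\varepsilon$-nonexpansive self-map of a convex set of diameter $D$, contracting towards a point gives the elementary bound $O(\sqrt{\varepsilon D})$. The true order is smaller, but it is not linear in $\varepsilon$.

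**Theorem 4.2.** *Let $D\ge16\varepsilon>0$ and $\ell=\log_2(D/\varepsilon)$.*

(a) *Let $C$ be a nonempty convex set of diameter at most $D$ in a Banach space, and let $G:C\to C$ be $\varepsilon$-nonexpansive. Then some $x\in C$ satisfies*

$$\|x-Gx\|\le140\,\varepsilon\ell.$$

*Such a point is found by (1.4) with at most $(D/\varepsilon)^2$ evaluations of $G$.*

(b) *There are a ball $C$ of diameter $D$ in a Banach space and a continuous $\varepsilon$-nonexpansive map $G:C\to C$ such that*

$$\|x-Gx\|\ge\frac{\varepsilon\ell}{48}\qquad\text{for all }x\in C.$$

*Proof.* (a) Use (P2) with $\gamma=1/2$, any $u\in C$, and $y_n=Gx_n$. All iterates lie in $C$, and $\kappa^2>1/12$. Let $N\ge0$ be the largest integer with $\varepsilon\le\kappa^2D\alpha_N$. Since

$$\|y_n-y_m\|\le\|x_n-x_m\|+\varepsilon,\tag{4.1}$$

parts (a) and (b) of Lemma 2.4 give (2.9) by induction up to index $N$. Part (c) then gives

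$$\|x_{N+1}-y_{N+1}\|\le(24+10\Lambda_N)D\alpha_N+\varepsilon.$$

By the choice of $N$, we have $D\alpha_N\le15\varepsilon$ and $N+4\le(D/\varepsilon)^2$. Thus $\Lambda_N\le0.3\ell$ by (2.5). Since $\ell\ge4$, the right side is at most $(361+45\ell)\varepsilon\le140\varepsilon\ell$.

(b) By scaling, assume that $\varepsilon=2$. Put $K=\lfloor\ell/2\rfloor-1$, so that $K\ge\ell/6$. Then

$$(K+2)2^{K+1}\le2^{2K+2}\le D/2.$$

By (2.10), $G_K$ maps the ball of radius $D/2$ about $0$ into itself. Its displacement is everywhere at least $K/4\ge\varepsilon\ell/48$. □

**Corollary 4.3.** *Consider nonexpansive self-maps $S$ of convex sets $C$ of diameter at most $D$, where an evaluation at $x$ returns a point of $C$ within $\delta$ of $Sx$. As $D/\delta\to\infty$, the smallest residual $\|x-Sx\|$ that a linear method can guarantee in all Banach spaces has exact order $\delta\log(D/\delta)$.*

*Proof.* The returned values satisfy (4.1) with $\varepsilon=2\delta$. The proof of Theorem 4.2(a) therefore gives the upper bound.

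For the lower bound, scale so that $\delta=3$. Let $K$ be the largest integer with $(K+3)2^{K+1}\le D/2$, and take $S$, $E$, and $\tilde G$ from Step 1 of the proof of Theorem 3.4. Let $C$ be the ball of radius $D/2$ about $0$ in $\ell_\infty$. By (2.10) and (3.8), $S(C)\subset C$ and $\tilde G(C\cap E)\subset C\cap E$. By (3.7), $\tilde Gx$ is an admissible answer at each $x\in C\cap E$. A linear method started at $0$ then stays in $E$, where the residual is at least $K/4-3$. □

*Remark 4.4.* Theorem 4.2(b) places no restriction on methods. The lower bounds in Theorem 3.4 and Corollaries 3.5 and 4.3 concern linear methods only. They do not cover methods that use further structure of a particular space, such as the coordinatewise order of $\ell_\infty$. We also leave open whether uniform smoothness alone permits a fixed tolerance.
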